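# Exceptional beta distributions for belief net responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooper (2008) argued that, in a two-node belief network with independent Dirichlet rows, the probability of a parent state given the child can be a finite mixture of beta distributions only if certain differences of Dirichlet weights are nonnegative integers. This paper shows that the assertion is false in general and determines how far it holds. It is true when every row of the child's table has total weight at least one, and the constant one cannot be lowered. The threshold result extends to naive Bayes networks with all children observed. For the two-node network we find all positive real weights at which the query is exactly beta. The exceptional weights come from a quadratic hypergeometric identity and from Viète's product. When the parent is binary we also find all weights that give a finite mixture.

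**Keywords:** Bayesian network, beta distribution, Dirichlet distribution, finite mixture, hypergeometric function, monodromy, query response.

## 1 Introduction

A belief network answers a query by combining entries from its conditional probability tables (CPtables). When the entries are uncertain the answer is a random variable, and one would like to know when it has a familiar distribution. The smallest interesting case is the network $\{A\to B\}$, where $A$ is a diagnosis and $B$ a test result. The probability of diagnosis $a_1$ given result $b$ is

$$q=\frac{\theta_{a_1}\theta_{b|a_1}}{\sum_a\theta_a\theta_{b|a}}.\tag{1}$$

Let the CPtable rows be independent Dirichlet vectors with weights $\alpha_a$ and $\alpha_{b|a}$, and put $\Delta_a=\alpha_a-\sum_b\alpha_{b|a}$. Kleiter (1996) found that $q$ is beta when all $\Delta_a$ vanish, and a finite mixture of betas when all are nonnegative integers. Kleiter and Kardinal (1995) conjectured that the mixture result extends to negative integers. For general queries the beta distribution serves as an approximation (Van Allen et al., 2008).

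Hooper (2008) wrote $q=\zeta_{a_1}/\sum\zeta_a$, where the $\zeta_a$ are independent products of a gamma and a beta variable. His Theorem 3 shows that $\zeta_a$ is a finite shape mixture of gammas exactly when $\Delta_a$ is a nonnegative integer. He then asserted that a finite beta mixture for $q$ would force a finite gamma mixture for every $\zeta_a$. He used this to reject both the conjecture and a claim about networks with several children.

That step was not proved, and it fails. Take $B$ binary, $\alpha_A=(2,\frac34,\frac54)$, and rows $(1,1)$, $(\frac14,\frac14)$, $(\frac34,\frac34)$ for $B$. The differences $\Delta_a$ are $0,\frac14,-\frac14$, yet $q$ is exactly uniform.

The present paper locates the boundary. Each result concerns one fixed vector of positive real weights.

- Theorem 1 proves the missing implication, for any number of observed children, when their row totals are at least one. No smaller constant works.
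- Theorem 2 lists all weights at which (1) is a finite mixture when $A$ is binary.
- Theorem 3 lists all weights at which (1) is beta, for any number of states of $A$.
- Theorem 4 gives complete proofs of Hooper's two refutations, which survive.

It has long been known that the law of a ratio need not determine its independent factors (Mauldon, 1956; Laha, 1964). The issue here is whether this can happen within the family that belief networks produce. Mellin transforms are a standard tool for beta and gamma products; see Dufresne (2010). The hypergeometric evaluations below are classical dihedral cases (Vidūnas, 2011). The quadratic one has been applied to Dirichlet averages by Letac and Piccioni (2014) and Roozegar (2015). The closest classification that we know is Le Caër's (2010), in the form given by Letac and Piccioni. It treats a special family of products of *identical* hypergeometric factors by comparing Taylor coefficients. Our factors are unrelated and arbitrary in number, and we use monodromy instead.

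Section 2 fixes notation, Section 3 treats finite mixtures, and Section 4 treats exact beta distributions. Section 5 returns to Hooper's claims. The longest proof is in the Appendix.

## 2 Notation and assumptions

Let $\mathbb N=\{0,1,2,\dots\}$ and let $I$ be the indicator function. Write $x\equiv y$ if $x-y$ is an integer, and call $x+\mathbb Z$ the *class* of $x$. The letter $C$ denotes a nonzero constant. A *finite mixture* is a convex combination of finitely many beta distributions with arbitrary parameters.

**Network and query.** The root $A$ has children $B_1,\dots,B_k$, and there are no other arcs. Every variable has a finite domain with at least two values. The query is $q=P(A=a_1\mid B_1=b_1,\dots,B_k=b_k,\boldsymbol\Theta)$. Values of $A$ are called *states*.

**Dirichlet rows.** All CPtable rows are independent Dirichlet vectors. For a state $a$, put $u_0=\alpha_a$ and $u_j=\alpha_{b_j|a}$, and let $n_j$ be the total weight of row $a$ in the table for $B_j$. Thus $0<u_j<n_j$ for $j\ge1$. When $k=1$ we write

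$$w=u_0,\qquad u=u_1,\qquad n=n_1,\qquad v=n-u,\qquad \Delta=w-n.$$

A subscript $a$ is added when needed. Table 1 gives examples.

*Table 1: Weights $(w;u,v)$ in three two-node networks. Each has non-integer values of $\Delta$.*

| | $a_1$ | $a_2$ | $a_3$ | $a_4$ | Distribution of $q$ |
|---|---|---|---|---|---|
| I | $(\frac34;\frac14,\frac14)$ | $(\frac34;\frac14,\frac14)$ | | | $\frac12\mathrm{Beta}(\frac14,\frac34)+\frac12\mathrm{Beta}(\frac34,\frac14)$ |
| II | $(2;1,1)$ | $(\frac34;\frac14,\frac14)$ | $(\frac54;\frac34,\frac34)$ | | uniform |
| III | $(2;1,1)$ | $(\frac34;\frac14,\frac14)$ | $(\frac38;\frac58,\frac78)$ | $(\frac58;\frac38,\frac18)$ | uniform |

**Transforms.** Following Hooper, represent $\theta_a$ as $\gamma_a/\sum\gamma_{a'}$ with independent $\gamma_a\sim\mathrm{Gam}(\alpha_a)$. Put $\zeta_a=\gamma_a\prod_j\theta_{b_j|a}$ and $S=\sum_{a\ne a_1}\zeta_a$. The $\zeta_a$ are independent, $q=\zeta_{a_1}/(\zeta_{a_1}+S)$, and

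$$m_a(s):=E\zeta_a^s=C\,\frac{\prod_{j=0}^k\Gamma(u_j+s)}{\prod_{j=1}^k\Gamma(n_j+s)}.$$

The order of the pole of $m_a$ at $-x$, with zeros counted negatively, is

$$d_a(x)=\#\{j:x-u_j\in\mathbb N\}-\#\{j:x-n_j\in\mathbb N\}.$$

The function $T(s)=ES^s$ is holomorphic for $\operatorname{Re}s>-\epsilon$, for some $\epsilon>0$, and is positive at real points there. By analytic continuation from a neighbourhood of $0$,

$$M(s):=E\{(1-q)/q\}^s=m_{a_1}(-s)\,T(s).\tag{2}$$

So for $x>0$, $M$ has a pole of order $d_{a_1}(x)$ at $x$.

The moment generating function $F_a(z)=E\exp(z\zeta_a)$ equals ${}_{k+1}F_k(u_0,\dots,u_k;n_1,\dots,n_k;z)$. It is holomorphic off $[1,\infty)$. With $D=z\,d/dz$, it solves

$$D\prod_{j=1}^k(D+n_j-1)\,y=z\prod_{j=0}^k(D+u_j)\,y.\tag{3}$$

This equation has regular singular points $0,1,\infty$ with real exponents. The exponents at $0$ are $0$ and the numbers $1-n_j$.

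Let $\Pi$ be the fundamental group of $\mathbb C\setminus\{0,1\}$ based at $-1$, with the usual generators $g_0,g_1$ around $0$ and $1$. Write $gy$ for the continuation of $y$ along $g$, composing loops so that this is a left action.

**Two classical facts.**

- (F1) A function that is holomorphic and polynomially bounded in a right half-plane, and vanishes at $x+j$ for all large integers $j$, is zero. This is a case of Carlson's theorem (Titchmarsh, 1939).
- (F2) Suppose $0$ is a regular singular point with real exponents. Along a ray to $0$, every nonzero solution is asymptotic to $Cz^e(\log z)^i$, where $e$ is an exponent of multiplicity greater than $i$ (Ince, 1927).

## 3 Finite mixtures

Call a state *matched* if there is an injection $\tau:\{1,\dots,k\}\to\{0,\dots,k\}$ with $u_{\tau(j)}-n_j\in\mathbb N$ for all $j$. For $k=1$ this says that $\Delta\in\mathbb N$. We need four lemmas.

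**Lemma 1.** (i) If $\rho_t\ge p+t-1$ for $t=1,\dots,J$, then $\Gamma(p+s)\prod_t(\rho_t+s)$ is a nonnegative linear combination of the functions $\Gamma(p+j+s)$, $0\le j\le J$.

(ii) State $a$ is matched if and only if $m_a(s)/\Gamma(p+s)$ is a polynomial for some real $p$. In that case $\zeta_a$ is a finite mixture of gamma distributions with unit scale and shapes in one class.

*Proof.* Part (i) follows by induction from
$$(\rho_t+s)\Gamma(p+j+s)=\Gamma(p+j+1+s)+(\rho_t-p-j)\Gamma(p+j+s),\qquad j\le t-1.$$

Suppose $m_a(s)/\Gamma(p+s)$ is a polynomial. Then $d_a(x)\le I(x-p\in\mathbb N)$, with equality for all large $x$. Hence, within each class, the lists $(u_0,\dots,u_k)$ and $(p,n_1,\dots,n_k)$ have equally many entries, and the $i$th smallest entry of the first is at least that of the second. This supplies $\tau$.

Conversely, given $\tau$, let $p$ be the unused $u_j$. Then $m_a(s)=C\Gamma(p+s)\prod_t(\rho_t+s)$ with $C>0$, where the unit intervals $[\rho_t,\rho_t+1)$ are obtained by cutting up the intervals $[n_j,u_{\tau(j)})$. The number of them containing a real $x$ is
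$$\#\{j\ge1:n_j\le x\}-\#\{j\ge0:u_j\le x\}+I(p\le x)\le I(p\le x),$$
because $u_j<n_j$. They are therefore disjoint and lie in $[p,\infty)$. Sort the $\rho_t$ and apply (i). ∎

The query is a finite mixture of $\mathrm{Beta}(p_l,r_l)$ distributions exactly when, for some $c_l>0$,

$$M(s)=\sum_lc_l\Gamma(p_l-s)\Gamma(r_l+s)=\sum_l\frac{\pi c_l\,h_l(s)}{\sin\pi(p_l-s)},\qquad h_l(s)=\frac{\Gamma(r_l+s)}{\Gamma(1-p_l+s)}.\tag{4}$$

Linear combinations of the $h_l$ satisfy the growth condition in (F1).

**Lemma 2.** Assume (4).

(i) All poles of $M$ are simple. The positive poles lie in the classes of the $p_l$, and each such class contains infinitely many. The least positive pole in a class is the least $p_l$ in it, say $p$, and $M(s)\sim c/(p-s)$ there with $c>0$. The symmetric statements hold for the negative poles and the $-r_l$.

(ii) If $M(x+j)=0$ for all large integers $j$, then no $p_l\equiv x$, the function $H=\sum_lc_lh_l/\sin\pi(p_l-x)$ is identically zero, and $M$ vanishes on all of $x+\mathbb Z$.

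*Proof.* (i) Simplicity and the location of the poles are clear from (4). The terms with $p_l\equiv p$ sum to $\pi h(s)/\sin\pi(p-s)$, where $h=\sum(-1)^{p_l-p}c_lh_l$ over those terms. Only terms with $p_l=p$ contribute to $h(p)$, so $h(p)>0$. By (F1), $h(p+j)\ne0$ for infinitely many $j\in\mathbb N$. Replacing $q$ by $1-q$ gives the symmetric statements.

(ii) By (i), no $p_l\equiv x$. For large $j$ we have $M(x+j)=\pm\pi H(x+j)$, so $H=0$ by (F1). At a negative point of $x+\mathbb Z$ the residue of $M$ is $\pm\pi$ times that of $H$, hence zero. By (i), no $-r_l\equiv x$. Thus every $h_l$ is finite on $x+\mathbb Z$, and $M=\pm\pi H=0$ there. ∎

**Lemma 3.** If $q$ is a finite mixture and $a_1$ is not matched, then $a_1$ has a row total $n_j<1$ such that $M$ vanishes on $n_j+\mathbb Z$.

*Proof.* On each class $d_{a_1}(x)$ is constant for large $x$, and these constants sum to $(k+1)-k=1$.

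Suppose that none is negative. Then one is $1$ and the rest are $0$. By Lemma 2(i), the positive poles of $M$ are simple and lie in a single set $p+\mathbb N$. The function $m_{a_1}(s)/\Gamma(p+s)$ is rational, since its gamma factors pair off within classes, and it has no poles. Lemma 1 shows that $a_1$ is matched, a contradiction.

So some constant is negative, and by Lemma 2(ii) $M$ vanishes on that whole class. Since $M(0)=1$, the class has a representative $x\in(0,1)$. Now $d_{a_1}(x)<0$, so $x$ is one of the $n_j$. ∎

**Lemma 4.** Put $\Phi=\prod_{a\ne a_1}F_a$. If $q$ is a finite mixture, then for every $g\in\Pi$ the function $g\Phi$ is bounded as $z\to0$ along the negative axis.

*Proof.* For $t>0$ and small $\epsilon>0$, Mellin inversion gives
$$\Phi(-t)=Ee^{-tS}=\frac1{2\pi i}\int_{\operatorname{Re}s=-\epsilon}\Gamma(-s)T(s)\,t^s\,ds.$$
By (2) and (4), $\Gamma(-s)T(s)$ is a finite linear combination of functions
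$$\mu(s)=\Gamma(-s)\Gamma(p-s)\Gamma(r+s)\frac{\prod_{j\ge1}\Gamma(n_j-s)}{\prod_{j\ge0}\Gamma(u_j-s)},$$
where $(p,r)=(p_l,r_l)$ and the weights are those of $a_1$. Each $\mu$ decays exponentially in vertical strips. Put
$$P(s)=s(s-p)\prod_{j\ge1}(s-n_j),\qquad Q(s)=(s+r)\prod_{j\ge0}(s+1-u_j).$$
Then $P(s+1)\mu(s+1)=-Q(s)\mu(s)$, and $P\mu$ has no pole in $-\epsilon\le\operatorname{Re}s\le1-\epsilon$. Shifting the contour by one shows that the inverse transform of $\mu$, as a function of $z=-t$, solves $P(D)y=zQ(D)y$.

This equation has only the singular points $0,1,\infty$. Its exponents at $0$ are $0,p,n_1,\dots,n_k$, of which the first is simple and the rest are positive. By (F2) all its solutions are bounded at $0$. So $g\Phi$ is a finite sum of bounded functions. ∎

**Theorem 1.** Suppose that each state either is matched or has all its row totals $n_j\ge1$. Then $q$ is a finite mixture if and only if every state is matched.

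*Proof.* If every state is matched, then by Lemma 1 the variables $\zeta_{a_1}$ and $S$ are independent finite gamma mixtures. Hence $q$ is a finite mixture.

Conversely, let $q$ be a finite mixture. Lemma 3 shows that $a_1$ is matched. For $a\ne a_1$, consider $g_1F_a$ as $z\to0$.

If $a$ is matched, Lemma 1 shows that $g_1F_a$ is a nonzero multiple of $F_a$. If all $n_j\ge1$, then (3) has no positive exponent at $0$. By (F2), each nonzero solution either has a finite nonzero limit or tends to infinity in modulus. A solution with finite limit $c$ must equal $cF_a$, since the difference tends to zero.

Thus no factor of $g_1\Phi$ tends to zero. By Lemma 4 none tends to infinity, and so each $g_1F_a$ is a multiple of $F_a$.

It follows that $(1-z)^eF_a$ is single-valued on $\mathbb C\setminus\{1\}$ for some real $e$. The singularities are regular, so this function is a Laurent polynomial in $1-z$. Since $F_a\to0$ as $z\to-\infty$, we obtain a finite sum

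$$F_a(z)=\sum_{j\ge0}\beta_j(1-z)^{-p-j},\qquad p>0.\tag{5}$$

The density of $\zeta_a$ is then a linear combination of $\mathrm{Gam}(p+j)$ densities. Hence $m_a(s)/\Gamma(p+s)$ is a polynomial, and $a$ is matched. ∎

One complete observation in each state is enough to meet the hypothesis. The theorem also applies in any network with independent Dirichlet rows when the evidence includes the Markov blanket of $A$, since the query then has the same form.

Below the threshold there are other mixtures. In the next theorem primes mark the weights of $a_2$.

**Theorem 2.** Let $k=1$ and let $A$ be binary. Then $q$ is a finite mixture if and only if either $\Delta,\Delta'\in\mathbb N$, or

$$n+n'=1,\qquad w+u'\in\mathbb Z,\qquad w'+u\in\mathbb Z.\tag{6}$$

*Proof.* Here

$$M(s)=C\,\frac{\Gamma(w-s)\Gamma(u-s)}{\Gamma(n-s)}\cdot\frac{\Gamma(w'+s)\Gamma(u'+s)}{\Gamma(n'+s)}.\tag{7}$$

We use the identity, valid for all real $x$,

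$$\frac{\sin\pi(x-u)\,\sin\pi(n-s)}{\sin\pi(u-s)\,\sin\pi(x-s)}=\frac{\sin\pi(n-u)}{\sin\pi(u-s)}+\frac{\sin\pi(x-n)}{\sin\pi(x-s)}.\tag{8}$$

The case $\Delta,\Delta'\in\mathbb N$ is covered by Theorem 1. Assume (6), and put $x=1-u'$. Then $0<u<n<x<1$, $w=x+i$ and $w'=1-u+i'$, with $i,i'\in\mathbb N$. By reflection and (8), $M(s)$ is a positive multiple of
$$(x-s)_i\,(1-u+s)_{i'}\bigl\{\sin\pi(n-u)\,\Gamma(u-s)\Gamma(1-u+s)+\sin\pi(x-n)\,\Gamma(x-s)\Gamma(1-x+s)\bigr\},$$
where $(\cdot)_i$ is the rising factorial. Both sines are positive. Applying Lemma 1(i) in $-s$ and in $s$ puts this in the form (4).

Conversely, let $q$ be a finite mixture with some state unmatched. Replacing $q$ by $1-q$ if necessary, take that state to be $a_1$. By Lemma 3, $n<1$ and $M$ vanishes on $n+\mathbb Z$.

The first fraction in (7) is finite and positive at $s=n-1-j$ for $j\in\mathbb N$, so the second vanishes there. Taking $j=0$ gives $n+n'=1$. The second fraction has infinitely many zeros, so $a_2$ is also unmatched. It follows that $u,w\not\equiv n$ and $u',w'\not\equiv n'$. Lemma 2(i) now shows that $u\not\equiv w$ and $u'\not\equiv w'$. It also shows that every $p_l\in\{u,w\}+\mathbb N$ and every $r_l\in\{u',w'\}+\mathbb N$.

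Apply Lemma 2(ii) with $x=n$, and split $H=H_u+H_w$ according to the class of $p_l$. Then $H_w=-H_u$, and (4) becomes
$$M(s)=-\pi H_u(s)\left\{\frac{\sin\pi(n-u)}{\sin\pi(u-s)}+\frac{\sin\pi(w-n)}{\sin\pi(w-s)}\right\}.$$
Comparison with (7), using (8) and reflection, gives
$$H_u(s)=-H_w(s)=C\,\frac{\Gamma(u'+s)\Gamma(w'+s)}{\Gamma(1-u+s)\Gamma(1-w+s)}.$$

By its definition, $\Gamma(1-u+s)H_u(s)=P_1(s)\Gamma(u'+s)+P_2(s)\Gamma(w'+s)$ for polynomials $P_1,P_2$. Therefore
$$\frac{C}{\Gamma(1-w+s)}=\frac{P_1(s)}{\Gamma(w'+s)}+\frac{P_2(s)}{\Gamma(u'+s)}.$$
Multiply by $\Gamma(s)$ and let $s\to\infty$. The left side has order $s^{w-1}$. The nonzero terms on the right have orders $s^{\deg P_1-w'}$ and $s^{\deg P_2-u'}$, which differ. So $w\equiv-w'$ or $w\equiv-u'$.

The same argument with $H_w$ gives $u\equiv-w'$ or $u\equiv-u'$. Since $0<u+u'<1$, we must have $u\equiv-w'$. Since $w\not\equiv u$, we then have $w\equiv-u'$. ∎

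**Example 1.** Network I of Table 1 satisfies (6) with $i=i'=0$, and the proof gives the mixture shown. Here $\Delta=\Delta'=\frac14$, so neither $\zeta_a$ is a finite gamma mixture. The query remains a finite mixture after any number of observations on $A$ alone, since these only increase $i$ and $i'$.

## 4 Exact beta distributions in the two-node network

Let $k=1$. For each state put
$$\delta=|w-u|,\qquad \sigma=|w-v|.$$
A state is *natural* if $\Delta=0$, and *quadratic* if $\sigma=\delta=\frac12$. For an integer $N\ge3$, it is *circular of order $N$* if $(\sigma,\delta)=(\frac12,\frac1N)$, and *hyperbolic of order $N$* if $(\sigma,\delta)=(\frac1N,\frac12)$.

A *tower of height $L\ge2$* is a set of $L$ states, all circular or all hyperbolic, consisting of:

- one state of order $2^L$ with $n=\frac32$;
- one state of each order $4,8,\dots,2^L$ with $n=\frac12$.

**Theorem 3.** In the two-node network, $q$ has a beta distribution if and only if $a_1$ is natural and the other states can be partitioned into natural states, quadratic states and towers in such a way that

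$$\sum_{a\text{ quadratic}}(n_a-1)+\tfrac12\,\#\{\text{towers}\}=0.\tag{9}$$

In that case $q\sim\mathrm{Beta}(u_{a_1},r)$, where $r=\sum_{a\ne a_1}\max(w_a-v_a,0)$.

*Proof of sufficiency.* Put $\kappa=(n-\sigma-\delta)/2$ and $R_a(z)={}_2F_1(\kappa,\kappa+\delta;n;z)$. If $w\le v$, then $\kappa=\min(u,w)$ and $R_a=F_a$. If $w\ge v$, then $\kappa=n-\max(u,w)$ and Euler's transformation applies. In both cases

$$F_a(z)=(1-z)^{-\max(w-v,0)}R_a(z).\tag{10}$$

These expressions show that $\kappa+\sigma$ and $\kappa+\delta$ are positive, and that $\kappa=0$ exactly for natural states. For a natural state $R_a=1$.

The other evaluations are in Olver et al. (2010, Section 15.4). With $W=(1+\sqrt{1-z})/2$, a quadratic state has $R_a=W^{1-n}$. For a state of order $N$, write $R_a=K_N$ if $n=\frac12$ and $R_a=J_N$ if $n=\frac32$. In the circular case, with $z=\sin^2\phi$,
$$K_N=\cos(\phi/N),\qquad J_N=\frac{N\sin(\phi/N)}{\sin\phi}.$$
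In the hyperbolic case, with $z=\tanh^2\psi$,
$$K_N=(1-z)^{1/(2N)}\cosh(\psi/N),\qquad J_N=(1-z)^{1/(2N)}\,\frac{N\sinh(\psi/N)}{\tanh\psi}.$$

In both cases $J_{2N}K_{2N}=J_N$, and the formula for $J_2$ gives $W^{-1/2}$. The product over a tower therefore telescopes, as in Viète's formula:
$$J_{2^L}K_{2^L}K_{2^{L-1}}\cdots K_4=W^{-1/2}.$$
So (9) is equivalent to $\prod_{a\ne a_1}R_a=1$. By (10) we get $S\sim\mathrm{Gam}(r)$, while $\zeta_{a_1}\sim\mathrm{Gam}(u_{a_1})$. ∎

Necessity is proved in the Appendix.

**Example 2.** For $0<\epsilon<1$, give three states the weights
$$(2;1,1),\qquad\Bigl(1-\tfrac\epsilon2;\tfrac{1-\epsilon}2,\tfrac{1-\epsilon}2\Bigr),\qquad\Bigl(1+\tfrac\epsilon2;\tfrac{1+\epsilon}2,\tfrac{1+\epsilon}2\Bigr).$$
The last two are quadratic with $n=1\mp\epsilon$, so $q$ is uniform. Every row total is at least $1-\epsilon$, but $\Delta=\pm\epsilon/2$ for these two states. Hence the constant $1$ in Theorem 1 is best possible. Network II of Table 1 is the case $\epsilon=\frac12$.

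**Example 3.** Any negative integer $-i$ can occur as a value of $\Delta$ in a beta query. Take a natural $a_1$, one state $(i+1;i+\frac12,i+\frac12)$, and $4i$ states $(\frac34;\frac14,\frac14)$. Condition (9) holds.

**Example 4.** Towers of every height exist. Circular states of order $N$ with $n=\frac32$ and $n=\frac12$ are given by
$$\Bigl(\tfrac12-\tfrac1{2N};\tfrac12+\tfrac1{2N},1-\tfrac1{2N}\Bigr)\quad\text{and}\quad\Bigl(\tfrac12+\tfrac1{2N};\tfrac12-\tfrac1{2N},\tfrac1{2N}\Bigr).$$
Exchanging $u$ and $v$ gives hyperbolic states. One quadratic state with $n=\frac12$ balances one tower. Network III is the case $L=2$.

## 5 Discussion of the claims in Hooper (2008)

Examples 1–4 refute the passage from beta mixtures to gamma mixtures. They do not affect Hooper's Theorems 1–3. His two applications of that passage are correct, and the following theorem proves them without any lower bound on the weights. In our networks BDe constraints imply $u_0=n_1=\dots=n_k$ for every state.

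**Theorem 4.** The query is not a finite mixture in any of these cases:

(i) $k=1$, all $\Delta_a$ are integers, and at least one is negative;

(ii) $k=1$ and $\Delta_{a_1}<0$;

(iii) $k\ge2$ and the weights satisfy BDe constraints.

*Proof.* In case (i), a state with $\Delta\le-1$ has $n=w-\Delta>1$, and the remaining states are matched. Apply Theorem 1.

In cases (ii) and (iii), $a_1$ is unmatched and
$$m_{a_1}(s)=C\,\Gamma(n+s)^{1-K}\prod_{j=1}^K\Gamma(x_j+s),$$
where $C>0$, $K\ge2$ and $x_1\le\dots\le x_K<n$. Suppose $q$ is a finite mixture. Lemma 3 gives $n<1$, and the $x_j$ are distinct because the poles of $M$ are simple. Then $x_2$ is the least positive pole in its class. Near it $M(s)\sim c/(x_2-s)$, where $c$ has the sign of $\Gamma(x_1-x_2)$. This is negative, contradicting Lemma 2(i). ∎

Case (i) disposes of the conjecture of Kleiter and Kardinal in the Dirichlet setting. Case (iii) confirms Hooper's Example 3 for any number $k\ge2$ of children.

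When a relevant variable is unobserved, large weights do not exclude exceptional beta distributions, even under BDe constraints. The next example restates a known identity for Dirichlet averages (Roozegar, 2015) in network terms.

**Example 5.** Consider $\{A\to B\to Y\}$ with $A$ and $Y$ binary. Take BDe weights $\alpha_{a_1by}=\lambda_b/2$ and $\alpha_{a_2by}=(\lambda_b+1)/2$, with arbitrary $\lambda_b>0$ summing to $\lambda$. Let $\gamma\sim\mathrm{Gam}(\lambda)$ be independent of the parameters. The moment generating function of $\gamma\,q_{y|a_1}$ is $\prod_bW^{-2\lambda_b}=W^{-2\lambda}$. Comparing moments gives $q_{y|a_1}\sim\mathrm{Beta}(\lambda+\frac12,\lambda+\frac12)$. Yet $A$ and $Y$ are not adjacent in any equivalent structure.

Below the threshold, two classifications are not attempted here: finite mixtures for $k=1$ with three or more states, and the corresponding problems for $k\ge2$ without BDe constraints.

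## 6 Appendix: Proof of necessity in Theorem 3

Suppose $q\sim\mathrm{Beta}(p,r)$, so that $M(s)=C\Gamma(p-s)\Gamma(r+s)$. By (2), $d_{a_1}(x)=I(x-p\in\mathbb N)$. Taking differences in $x$ gives the multiset identity $\{w,u\}=\{n,p\}$. Since $u<n$, state $a_1$ is natural and $p=u$. Then $T(s)=C\Gamma(r+s)$, so $S\sim\mathrm{Gam}(r)$. By (10), for some real $r'$,

$$\prod_{a\ne a_1}R_a=(1-z)^{-r'}.\tag{11}$$

Discard the natural states, so that every remaining state has $\kappa\ne0$.

Let $V_a$ be the two-dimensional space of solutions, near $-1$, of the hypergeometric equation for $R_a$. Its exponents are
$$\{0,1-n\}\text{ at }0,\qquad\{0,\sigma\}\text{ at }1,\qquad\{\kappa,\kappa+\delta\}\text{ at }\infty.$$
The group $\Pi$ acts by Möbius transformations on the projective line $\mathbb P(V_a)$. Let $G_a$ be the resulting group, let $\ell_a$ be the line spanned by $R_a$, and let $\Omega_a$ be its orbit. Note that $g_0$ fixes $\ell_a$.

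**Step 1: The orbits are finite.** Consider the tuples of lines in $\prod_a\mathbb P(V_a)$ whose representatives have product proportional to $(1-z)^{-r'}$. This condition is multilinear, so the tuples form a closed algebraic set. By continuation of (11), the set contains $(g\ell_a)_a$ for all $g$.

Its projection to $\mathbb P(V_a)$ is a closed algebraic set that omits the line of solutions vanishing at $-1$. The projection is therefore finite, and so is $N_a=|\Omega_a|$. Continuing (11) also shows that no branch of $R_a$ vanishes in $\mathbb C\setminus\{0,1\}$.

If $N_a=1$, then $F_a$ has the form (5). Having no zeros, it is a single power of $1-z$. Then $\zeta_a$ is gamma, and the multiset argument above makes $a$ natural. Hence $N_a\ge2$.

A nontrivial unipotent Möbius transformation preserves no finite set with two or more points. So no local solution involves a logarithm, and $|1-n|$, $\sigma$, $\delta$ are positive. At each singular point, one line of solutions has the larger exponent as its order, and all other lines have the smaller.

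**Step 2: Orders at the singular points.** On the principal branch,
$$R_a(1)=\frac{\Gamma(n)\Gamma(\sigma)}{\Gamma(n-\kappa)\Gamma(\kappa+\sigma)},\qquad R_a(-t)\sim\frac{\Gamma(n)\Gamma(\delta)}{\Gamma(\kappa+\delta)\Gamma(n-\kappa)}\,t^{-\kappa}\quad(t\to\infty).$$
Both constants are positive. So every factor in (11) has its smaller order at $1$ and at $\infty$. The orders of the product are the same on every branch. It follows that *every* branch of each $R_a$ has order $0$ at $1$ and order $\kappa$ at $\infty$.

Let $e_a(g)$ be the order of $gR_a$ at $0$. When $n<1$, let $\ell'$ be the line of order $1-n$ at $0$. Then

$$e_a(g)=\begin{cases}(1-n)\,I(g\ell\ne\ell),&n>1,\\(1-n)\,I(g\ell=\ell'),&n<1,\end{cases}\qquad\qquad\sum_ae_a(g)=0\quad\text{for all }g\in\Pi.\tag{12}$$

Fix a state. Choose a solution from each line of $\Omega$ and add their logarithmic derivatives. The sum is single-valued. Its only possible finite singularity is a simple pole at $0$, and it behaves like $-N\kappa/z$ at infinity. Hence the orders at $0$ of the lines of $\Omega$ sum to $-N\kappa$.

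For $n>1$ this gives $\kappa=(n-1)(1-1/N)$. For $n<1$, since $\kappa\ne0$, it gives $\ell'\in\Omega$ and $\kappa=-(1-n)/N$. In both cases

$$\sigma+\delta=1-|n-1|\,(1-2/N).\tag{13}$$

Call a loop *odd* or *even* according to the parity of its winding number about $1$.

If $N=2$, then $g_0$ fixes both points of $\Omega$ and $g_1$ exchanges them. So $g_1$ is an involution and $\sigma\equiv\frac12$. By (13), $\sigma=\delta=\frac12$. The state is quadratic, and $e_a(g)=(1-n)I(g\text{ is odd})$.

If $N\ge3$, then $G$ acts faithfully on $\Omega$ and is finite. We may view it as a group of rotations of the sphere. It is then cyclic, dihedral, tetrahedral, octahedral or icosahedral. When $n<1$, the lines $\ell$ and $\ell'$ are the fixed points of the nontrivial rotation $g_0$, so they are antipodal.

**Step 3: No polyhedral groups.** Let $N\ge3$. We have $g_1\ell\ne\ell$, since otherwise $N=1$. If $n<1$, then also $g_1\ell\ne\ell'$, since otherwise the antipodal pair $\{\ell,\ell'\}$ would be invariant. So $e_a(g_1)$ is the minimum value of $e_a$.

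Quadratic states contribute equally to (12) at all odd loops. It follows that, for every state with $N\ge3$, $e_a$ takes its minimum at every odd loop. Thus:

- if $n>1$, every loop fixing $\ell$ is even;
- if $n<1$, every loop carrying $\ell$ to $\ell'$ is even. Such a loop exists, so again every loop fixing $\ell$ is even.

Parity therefore descends to a homomorphism from $G$ onto $\{\pm1\}$, and the stabilizer of $\ell$ lies in its kernel. The tetrahedral and icosahedral groups have no such homomorphism.

Suppose $G$ is the rotation group of a cube. The kernel is its tetrahedral subgroup. Since $G$ is not cyclic, $g_0$ acts nontrivially, so $\ell$ is a vertex, a face centre or an edge midpoint. The stabilizers of the last two contain odd elements, so $\ell$ is a vertex. Even rotations preserve the two inscribed tetrahedra, and antipodal vertices lie in different tetrahedra. Hence $n>1$.

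The second derived subgroup of $\Pi$ consists of even loops. It acts trivially in every cyclic or dihedral $G_a$. It maps onto the Klein four-subgroup of the cube group, whose nontrivial elements move every vertex. Some loop in it therefore gives a negative term in (12) and no positive term. This is impossible, so every $G_a$ with $N_a\ge3$ is cyclic or dihedral.

**Step 4: The cyclic and dihedral states.** Suppose $G$ is cyclic and $N\ge3$. Then $\ell$ is off the axis, so $g_0$ acts trivially. Hence $n$ is an integer greater than $1$, and $g_1$ has order $N$. Call such a state *cyclic*.

Suppose $G$ is dihedral and not cyclic, with $N\ge3$. Then $g_0$ is a nontrivial rotation fixing $\ell$. So $\ell$ is on the equator, $g_0$ is a half-turn, and $|G|=2N$. One of $g_1$ and $g_0g_1$ is an equatorial half-turn. The other, which we call $\rho$, generates the $N$ rotations about the principal axis.

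The loop $g_0g_1$ is inverse to a loop about $\infty$. It follows that $|n-1|\ge\frac12$, that one of $\sigma,\delta$ is at least $\frac12$, and that the other is at least $1/N$. By (13), all three bounds are equalities. Thus $n\in\{\frac12,\frac32\}$, and the state is circular of order $N$ if $\rho=g_0g_1$, or hyperbolic of order $N$ if $\rho=g_1$.

Since $\rho$ is odd, $N$ is even. If $n=\frac12$, then $\ell'=\rho^{N/2}\ell$, so $4\mid N$ by Step 3.

Let $f(j)$ be the sum of $e_a(\rho^j)$ over circular states, and let $f^*(j)$ be the corresponding sum over hyperbolic states. Both are even functions of $j$. Let $c$ be the sum of $1-n_a$ over cyclic states. Apply (12) to the even loops $(g_0g_1)^2$, $g_1^2$ and $(g_0g_1)^2g_1^{-2}$. This gives, respectively,
$$f(2)+c=0,\qquad f^*(2)+c=0,\qquad f(2)+f^*(2)=0.$$
Hence $c=0$, and there are no cyclic states. The loops $(g_0g_1)^j$ and $g_1^j$ now give $f(j)=f^*(j)=0$ for all even $j$.

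**Step 5: Assembling the towers.** Let $x_N$ and $y_N$ count the circular states of order $N$ with $n=\frac12$ and $n=\frac32$, respectively. Since $I(j\equiv N/2\bmod N)=I(N/2\mid j)-I(N\mid j)$, for even $j$ we have
$$0=2f(j)=\Bigl(x_4-\sum_Ny_N\Bigr)+\sum_{N\ge4,\ N\text{ even}}(y_N+x_{2N}-x_N)\,I(N\mid j).$$
Taking $j=2,4,6,\dots$ in turn shows that every coefficient vanishes. So $x_N=y_N+x_{2N}$ for all even $N\ge4$.

If $i\ge3$ is odd, then $x_{2i}=0$. The recursion forces $x_N=y_N=0$ for $N=2i,4i,8i,\dots$. Only powers of two remain, and for these $x_N=y_N+y_{2N}+y_{4N}+\cdots$. This says exactly that the circular states can be partitioned into towers. The same argument with $f^*$ handles the hyperbolic states.

Finally, the evaluations in Section 4 reduce the left side of (11) to a power of $W$, with exponent equal to minus the left side of (9). Since $W$ has a finite nonzero limit at $z=1$, we have $r'=0$. Since $W$ is not constant, the exponent is zero, and (9) holds. ∎
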